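\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cov}{\boldsymbol{\Delta}}
\newcommand{\zs}{z^{\sharp}}
\newcommand{\xref}{x_{\mathrm{ref}}}
\newcommand{\neff}{N_{\mathrm{eff}}}
\newcommand{\weff}{\omega_{\mathrm{eff}}}
\newcommand{\dtot}{\Delta_{\mathrm{tot}}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{A Short Proof of the Composite Barrier Bound for Goal-Obfuscation, with a Corrected Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
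An agent watched by a particle filter can choose its motion so as to limit what the filter learns about its goal.
Wang, Guralnik and Dixon express this as a one-step probabilistic control barrier function (PCBF) inequality, for a fully actuated agent with unconstrained input and a filter whose Gaussian likelihoods are centered at its stored state estimates.
This article gives a shorter proof in the same model.
The barrier is convex in the particle weights, so by Jensen's inequality some observation does not lower it, and the agent aims at that observation.

The resulting loss bound is never larger than the one supported by the original argument.
The constant printed in the original theorem carries an extra factor which that argument does not justify.
The printed statement is proved here when the estimates range over a compact convex set whose diameter is at least eight times the one-step uncertainty radius.
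A counterexample shows that it is false without some restriction.
\end{abstract}

\section{Introduction}
Barrier functions turn a safety requirement into an inequality on the current control input~\cite{ames}, and for stochastic systems the inequality may be imposed with a prescribed probability~\cite{mestres}.
The state being protected can itself be a belief, such as that of a particle filter~\cite{vahs,han}.
This is useful for privacy, since purposeful motion tends to reveal its goal~\cite{dragan}.

In~\cite{inference}, an observer recovers an agent's intent with a Rao--Blackwellized particle filter (RBPF).
Wang, Guralnik and Dixon~\cite{wgd} build a barrier on the state of that filter.
Their main result~\cite[Theorem~2]{wgd} provides an input under which one filter cycle lowers the barrier by at most $\Delta_b+\Delta_r$ with high probability.
The two terms account for the Bayesian update and for resampling.
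We know of no other proof of this result.

Most of the work in~\cite{wgd} concerns $\Delta_b$.
The barrier increment is enclosed in a two-sided envelope of likelihood ratios, whose gradients are bounded by a convex hull argument.
The envelope is evaluated at the Chebyshev center of the particle cloud, and the agent is steered to a point between that center and its reference path.
None of this is needed once the convexity of the barrier is used.

\medskip
\noindent\textbf{Contributions.}
All results concern one filter cycle in the model of~\cite[Section~4]{wgd}, with unconstrained input and with likelihoods centered at the stored estimates.

First, the Bayesian step is reduced to an averaging argument (Lemma~\ref{lem:bayes}).
The filter's posterior averages to its prior, so some observation leaves the barrier no lower than before.
An agent aiming there pays only for disturbance and noise.
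This proves the composite bound (Theorem~\ref{thm:main}) with two of the three terms of the original Bayesian estimate removed.

Second, the constant is corrected.
In notation recalled below, the argument of~\cite{wgd} yields $\Delta_b=A_1+(1-\mu)B_1$, whereas its statement has $\Delta_b=\mu A_1+(1-\mu)B_1$ for any $\mu\in(0,1)$.
Theorem~\ref{thm:main} gives the former value in all cases.
It gives the latter for every $\mu$ when the estimates range over a compact convex set of diameter at least eight uncertainty radii (Corollary~\ref{cor:constants}).
The printed value is not proved without restriction, because it is then false (Proposition~\ref{prop:counter}).

The averaging principle is classical: it underlies DeGroot's theory of uncertainty functions~\cite{degroot} and Bayesian persuasion~\cite{kg}.
The termwise comparison of normalized exponential weights in Lemma~\ref{lem:bayes} is familiar from differential privacy~\cite{mt}.
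The two-stage decomposition, the Lipschitz constant, the use of Hoeffding's inequality for resampling, and the passage to a multiplicative bound are taken from~\cite{wgd}.

\section{Background}
Section~\ref{sec:filter} recalls the filter, and Section~\ref{sec:pcbf} the PCBF condition and two standard tail bounds.
Norms are Euclidean or spectral, and $\BB$ is the closed unit ball.

\subsection{Intent Inference}\label{sec:filter}
An intent $\theta=(x(\theta),r(\theta),t(\theta))$ lists a goal center in $\RR^n$, a goal radius and an arrival time.
It lies in the compact set $\Theta=R\BB\times[r_{\min},r_{\max}]\times[T_{\min},T_{\max}]$, and the true intent is $\theta^*$.
The filter holds $N\geq2$ particles, each with an intent $\theta_j$, a state estimate $\hat x_j\in\RR^n$ and a weight $\omega_j\geq0$, where $\sum_j\omega_j=1$.

\smallskip
\noindent\textbf{Bayesian Update Step.}
Let $p_j$ be the density of $\mathcal N(\hat x_j,\cov)$, with $\cov$ positive definite.
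An observation $y$ preserves the intents and replaces the weights by
\begin{equation}\label{eq:bayes}
 \omega_j^\sharp(y)\triangleq\frac{\omega_jp_j(y)}{m(y)},
 \qquad m(y)\triangleq\sum_i\omega_ip_i(y).
\end{equation}
This is the update analyzed in~\cite[Section~4.2]{wgd}, in terms of which the constants of that paper are defined.\footnote{The review in~\cite[Section~2.1]{wgd} centers the likelihoods at Kalman-corrected estimates, which depend on $y$. That variant is treated neither by the proof in~\cite{wgd} nor here.}

\smallskip
\noindent\textbf{Resampling Step.}
Fix an integer $N_0\geq1$ and let $\neff\triangleq\lfloor1/\sum_j(\omega_j^\sharp)^2\rfloor$.
If $\neff>N_0$, nothing changes.
Otherwise the $\neff$ heaviest particles, of total weight $\weff$, are kept, and particle $j$ among them receives $\lfloor N\omega_j^\sharp/\weff\rfloor$ copies.
The remaining places are filled by independent draws from a fixed law on $\Theta$, and all weights become $1/N$.
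Each rounding loses less than one place, so there are at most $N_0$ fresh draws.

\smallskip
\noindent\textbf{Information Barrier.}
For a filter state $z$, widths $\sigma_\nu>0$ and $\nu\in\{x,r,t\}$, put
\[
 \gamma_\nu(\theta)\triangleq e^{-\norm{\nu(\theta)-\nu(\theta^*)}^2/(4\sigma_\nu^2)}\in(0,1],
 \qquad S_\nu(z)\triangleq\sum_j\omega_j\gamma_\nu(\theta_j).
\]
The barrier with threshold $\gamma>0$ is
\begin{equation}\label{eq:barrier}
 b(z)\triangleq C-\gamma-\sum_{\nu\in\{x,r,t\}}\log S_\nu(z),
\end{equation}
where $C=-\log\bigl(\sigma_x^{1-n}(e/2)^{(n+2)/2}\bigr)$.
Its interpretation through KL divergence~\cite{inference} is not used below.

\subsection{Probabilistic Safety and Tail Bounds}\label{sec:pcbf}
The one-step PCBF condition~\cite{mestres} at $z$ asks for an input under which the successor $z'$ satisfies $b(z')\geq\alpha b(z)$ with probability at least $1-\delta$.
Throughout, fix $\delta_1,\delta_2\in(0,1)$, write $\ell\triangleq\log(1/\delta_1)$, and set
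\[
 \delta_f\triangleq1-(1-\delta_1)(1-\delta_2),\quad
 \kappa\triangleq\sqrt{\norm{\cov}\bigl(n+2\sqrt{n\ell}+2\ell\bigr)},\quad
 \tau\triangleq\sqrt{\tfrac{N_0}{2}\log\tfrac{3}{\delta_2}}.
\]
If $Y$ is a sum of at most $N_0$ independent $[0,1]$-valued variables, Hoeffding's inequality~\cite{hoeffding} gives
\begin{equation}\label{eq:hoeffding}
 \PP[Y>\EE Y+\tau]\leq e^{-2\tau^2/N_0}=\delta_2/3.
\end{equation}
If $\xi\sim\mathcal N(0,\cov)$, then
\begin{equation}\label{eq:gauss}
 \PP[\norm{\xi}>\kappa]\leq\delta_1.
\end{equation}
In~\cite{wgd}, this is drawn from~\cite[Lemma~1]{lm}, but the usual Chernoff bound suffices.
Indeed, let $s=2\sqrt{\ell/n}$ and $v=1+s+s^2/2\leq e^s$, so that $\kappa^2=\norm{\cov}nv$.
Markov's inequality for $\exp\bigl(\tfrac12(1-1/v)\chi_n^2\bigr)$, whose mean is $v^{n/2}$, gives $\PP[\chi^2_n>nv]\leq(ve^{1-v})^{n/2}\leq e^{-ns^2/4}=\delta_1$.

\section{Problem Formulation}\label{sec:problem}
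The agent obeys $\dot x\in u+\bar d\,\BB$, and its input $u\in\RR^n$ is held fixed for a time $\Delta t$.
From the current position $x_k$, it therefore produces the observation
\begin{equation}\label{eq:obs}
 y=x_k+u\Delta t+d+\xi,\qquad\norm{d}\leq\bar d\Delta t,\quad\xi\sim\mathcal N(0,\cov).
\end{equation}
The resampling draws are independent of $(d,\xi)$.
The number
\[
 \rho\triangleq\bar d\Delta t+\kappa
\]
is called the \emph{uncertainty radius}.
The problem is to choose $u$, given $x_k$ and the filter state, so that the PCBF condition holds with $\delta=\delta_f$.
As in~\cite[Theorem~2]{wgd}, no tracking constraint is placed on $u$.

\section{Probabilistic Information Safety Bounds}
This section proves the composite bound, one stage of the filter at a time.

\subsection{Information-State Dynamics}
The state $z$ consists of the intents, the estimates and the weights.
It ranges over $\cZ\triangleq\Theta^N\times X^N\times\Sigma_N$, where $X\subseteq\RR^n$ is any nonempty set and $\Sigma_N$ is the probability simplex.\footnote{The set $\cZ$ is not specified in~\cite{wgd}. In this section its product form is used only to see that $\Delta_r>0$. The probability bounds hold for any other state space closed under the updates, provided $\Delta_r\geq0$. The proof in~\cite{wgd} also needs this, in cycles without resampling.}
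A cycle is written $z\mapsto\zs\mapsto z'$, with $\zs$ the state after~\eqref{eq:bayes}.
The new estimates play no role, since $b$ does not depend on them.
Probabilities are conditional on $z$, $x_k$ and $u$.

\subsection{Bayesian Update Barrier}
Fix $z$, let $g(y)$ be the value of $b(\zs)$ when $y$ is observed, and put
\[
 L(z)\triangleq\norm{\cov^{-1}}\max_{i,j}\norm{\hat x_i-\hat x_j}.
\]

\begin{lemma}[A harmless observation]\label{lem:bayes}
There is $y_0\in\RR^n$ with $g(y_0)\geq b(z)$. Moreover,
\begin{equation}\label{eq:lip}
 g(y)\geq g(a)-3L(z)\norm{y-a}\qquad\text{for all }a,y\in\RR^n.
\end{equation}
\end{lemma}

\begin{proof}
With the intents fixed, each $S_\nu$ is positive and linear in the weights, so $b$ is bounded and convex on $\Sigma_N$.
By~\eqref{eq:bayes}, $m$ is a probability density and $\int\omega_j^\sharp(y)m(y)\,dy=\omega_j$.
Jensen's inequality gives $\int g(y)m(y)\,dy\geq b(z)$, so $y_0$ exists.

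Next, write $\omega_j^\sharp=\omega_j\big/\sum_i\omega_i(p_i/p_j)$.
Each $\log(p_i/p_j)$ is affine, with slope $\cov^{-1}(\hat x_i-\hat x_j)$ of norm at most $L(z)$.
Moving from $a$ to $y$ therefore multiplies every weight, and hence each of the three sums $S_\nu$, by at most $e^{L(z)\norm{y-a}}$.
Taking logarithms gives~\eqref{eq:lip}.
\end{proof}

\subsection{Resampling Update Barrier}
Let $\cZ_0$ be the set of states that trigger resampling.
For $\zs\in\cZ_0$, write $NS_\nu(z')=G_\nu+Y_\nu$, where $G_\nu$ sums $\gamma_\nu$ over the copies and $Y_\nu$ sums it over the fresh draws.
Only $Y_\nu$ is random given $\zs$.
The resampling constant of~\cite{wgd}, in which $\tau$ is written $N_0\epsilon$, is
\begin{equation}\label{eq:deltar}
 \Delta_r\triangleq\sup_{\zs\in\cZ_0}\sum_\nu\log\frac{G_\nu+\EE Y_\nu+\tau}{NS_\nu(\zs)}.
\end{equation}
It is positive, because $G_\nu=NS_\nu(\zs)$ when one particle carries all the weight.

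\begin{lemma}\label{lem:resample}
For every $\zs$, one has $\PP[b(z')\geq b(\zs)-\Delta_r\mid\zs]\geq1-\delta_2$.
\end{lemma}

\begin{proof}
Without resampling, $z'=\zs$.
With resampling, \eqref{eq:hoeffding} and a union bound give $Y_\nu\leq\EE Y_\nu+\tau$ for all three $\nu$ with probability at least $1-\delta_2$.
Then $b(\zs)-b(z')=\sum_\nu\log\frac{G_\nu+Y_\nu}{NS_\nu(\zs)}\leq\Delta_r$.
\end{proof}

\subsection{Composite PCBF Bound}
\begin{theorem}[Composite bound]\label{thm:main}
In the model of Sections~\ref{sec:filter} and~\ref{sec:problem}, for every $z\in\cZ$ and $x_k\in\RR^n$ there is $u\in\RR^n$ such that
\begin{equation}\label{eq:additive}
 \PP\bigl[b(z')\geq b(z)-3L(z)\rho-\Delta_r\bigr]\geq1-\delta_f.
\end{equation}
Further, let $\Delta_b\geq3L(z)\rho$, $\dtot\triangleq\Delta_b+\Delta_r$, $\beta>\dtot$ and $\alpha\triangleq1-\dtot/\beta\in(0,1)$.
If $b(z)\geq\beta$, the same input satisfies
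\begin{equation}\label{eq:pcbf}
 \PP\bigl[b(z')\geq\alpha b(z)\bigr]\geq1-\delta_f.
\end{equation}
\end{theorem}

\begin{proof}
Take $y_0$ from Lemma~\ref{lem:bayes} and $u=(y_0-x_k)/\Delta t$.
By~\eqref{eq:gauss} and~\eqref{eq:obs}, $\norm{y-y_0}\leq\rho$ with probability at least $1-\delta_1$, and then $b(\zs)\geq b(z)-3L(z)\rho$ by Lemma~\ref{lem:bayes}.
Conditioning on $\zs$ and applying Lemma~\ref{lem:resample} gives~\eqref{eq:additive}.
If $b(z)\geq\beta$, then $b(z)-\dtot\geq b(z)-\dtot\,b(z)/\beta=\alpha b(z)$, which gives~\eqref{eq:pcbf}.
\end{proof}

\section{Discussion: The Original Constants}
The proof is complete, and the following objects are introduced only for comparison with~\cite{wgd}.
Let $\xref$ be the next point of the agent's reference path, let $\bar y=\bar y(z)$ be the center of the smallest ball containing the $\hat x_j$, and let $\psi(z)\triangleq\max_j|\log(p_j(\bar y)/m(\bar y))|$.
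Put
\[
 A_0\triangleq\sup_{z\in\cZ}3L(z)\rho,\quad
 A_1\triangleq\sup_{z\in\cZ}\bigl(3\psi(z)+3L(z)\rho\bigr),\quad
 B_1\triangleq\sup_{z\in\cZ}3L(z)\norm{\xref-\bar y(z)}.
\]
Call a value $\Delta_b$ \emph{valid} if, for every $\beta>\Delta_b+\Delta_r$ and every $z\in\cZ$ with $b(z)\geq\beta$, some input achieves~\eqref{eq:pcbf}.
By Theorem~\ref{thm:main}, every $\Delta_b\geq A_0$ is valid.
The assertion of~\cite[Theorem~2]{wgd} is that $\mu A_1+(1-\mu)B_1$ is valid for $\mu\in(0,1)$.

\begin{corollary}\label{cor:constants}
Let $\mu\in(0,1)$.
\begin{enumerate}
 \item[(i)] The value $A_1+(1-\mu)B_1$ is valid.
 \item[(ii)] The value $\mu A_1+(1-\mu)B_1$ is valid if $B_1\geq A_0$. This condition holds whenever $X$ is compact and convex with diameter $W\geq8\rho$.
\end{enumerate}
\end{corollary}

\begin{proof}
Since $A_1\geq A_0$ and $B_1\geq0$, only the last sentence needs proof.
Bisect a segment of length $W$ in $X$.
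The endpoints of either half support a cloud of diameter $W/2$.
The centers of these two clouds are $W/2$ apart, so one of them is at least $W/4$ from $\xref$.
Hence $B_1\geq3\norm{\cov^{-1}}W^2/8\geq3\norm{\cov^{-1}}W\rho=A_0$.
\end{proof}

For scale, the planar experiment in~\cite{wgd} has $\bar d\Delta t=0.05$\,m and noise of standard deviation $0.1$\,m per coordinate.
With $\delta_1=10^{-6}$ this gives $8\rho<6$\,m, while the goal prior there covers a disk of diameter $110$\,m.

\begin{remark}[The original controller]
The point $y_0$ is obtained by an existence argument, but~\eqref{eq:lip} also covers the explicit input of~\cite{wgd}, which aims at $\mu\bar y+(1-\mu)\xref$.
Since $\omega_j^\sharp(\bar y)\leq e^{\psi(z)}\omega_j$, one has $g(\bar y)\geq b(z)-3\psi(z)$.
When $\norm{\xi}\leq\kappa$, taking $a=\bar y$ in~\eqref{eq:lip} gives
\[
 b(z)-b(\zs)\leq3\psi(z)+3L(z)\rho+3(1-\mu)L(z)\norm{\xref-\bar y}\leq A_1+(1-\mu)B_1.
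\]
This is also what the inequalities in the proof of~\cite[Lemma~1]{wgd} yield.
They do not supply the factor $\mu$ in front of $A_1$.
\end{remark}

That factor cannot be recovered in general by any input.
As $\mu\to0$, it removes all dependence of $\Delta_b$ on $\delta_1$, although rare observations may reveal a great deal.

\begin{proposition}\label{prop:counter}
Let $n=2$, $\cov=I$, $X=\BB$ and $\xref\in\BB$, and let the realized disturbance be $d=0$.
There are choices of $\sigma_t,\delta_1,\delta_2,N$ and $\mu\in(0,1)$ for which $\Delta_b=\mu A_1+(1-\mu)B_1$ is not valid.
\end{proposition}

\begin{proof}
\emph{Parameters.}
Every cloud in $\BB$ has $L(z)\leq2$ and $\norm{\bar y-\hat x_j}\leq1$ for all $j$.
Thus $\psi(z)\leq1/2$ and $\norm{\xref-\bar y}\leq3$, so $A_1<\infty$ and $B_1\leq18$.
Put $K=19+3\log(N_0+2)$ and make the following choices in order.
\begin{enumerate}
 \item Take $w\in(0,1/4)$ with $\log\frac1{4w}>K+|C-\gamma|$.
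 \item Take $\theta^\circ\in\Theta$ differing from $\theta^*$ only in arrival time, and $\sigma_t$ so small that $\gamma_t(\theta^\circ)\leq w$. This does not affect $C$. Let $c=\min_\nu\min_\Theta\gamma_\nu>0$.
 \item Define $M>0$ by $\cosh M=e^{1/2}/w$, let $q=\PP[\mathcal N(0,1)\geq M]$, and take $\delta_1=\delta_2=q/2$. Then $\delta_f<q$.
 \item Take $N$ divisible by $3$, with $N>3N_0$ and $Nc\geq N_0+\tau$. Take $\mu\in(0,1)$ with $\mu A_1\leq1$.
\end{enumerate}

\emph{The claimed loss is at most $K$.}
On $\cZ_0$ one has $\weff\geq\max_j\omega_j^\sharp\geq\sum_j(\omega_j^\sharp)^2>1/(N_0+1)$, so $G_\nu\leq(N_0+1)NS_\nu(\zs)$.
Also $\EE Y_\nu+\tau\leq N_0+\tau\leq NS_\nu(\zs)$.
Hence $\Delta_r\leq3\log(N_0+2)$ and $\dtot\leq K$.

\emph{The state.}
Form three groups of $N/3$ identical particles.
The first has intent $\theta^\circ$, estimate $(0,0)$ and total weight $1-w$.
The other two have intent $\theta^*$, estimates $(\pm1,0)$ and total weight $w/2$ each.
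Then $S_x(z)=S_r(z)=1$ and $S_t(z)\leq2w$, so $b(z)>K$.
The choice $\beta=b(z)$ is therefore allowed, and it gives $\alpha b(z)=b(z)-\dtot\geq b(z)-K$.

\emph{Every input fails.}
Weights stay equal within each group, so none exceeds $3/N$.
Thus $\neff\geq N/3>N_0$, and there is no resampling.
If $y_1$ is the first coordinate of $y$, the posterior odds of $\theta^*$ against $\theta^\circ$ are
\[
 \frac{w}{1-w}\,e^{-1/2}\cosh y_1 .
\]
When $|y_1|\geq M$ they are at least $1$, so $S_t(z')\geq1/2$ and $b(z)-b(z')\geq\log\frac1{4w}>K$.
Under any input, $y_1$ is Gaussian with variance $1$, so $\PP[|y_1|\geq M]\geq q>\delta_f$.
Hence~\eqref{eq:pcbf} fails.
\end{proof}

\section{Conclusion}
In the one-step model of~\cite{wgd}, the composite PCBF bound follows by aiming at an observation that does not lower the barrier, and such an observation exists by convexity.
The Bayesian loss is then at most $3L(z)\rho$ with probability at least $1-\delta_1$.
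This implies the bound supported by the original argument.
It also implies the printed bound on compact convex regions of diameter at least $8\rho$, although that bound fails in general.
The argument does not place the harmless observation near the reference path, and deciding when one lies inside a given tracking envelope is left open.

\end{document}
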